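# The Logarithmic Cost of Bounded Tax Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the gain from random taxation survives when lotteries are bounded, in a Mirrlees economy with a continuum of wages and Frisch elasticities. As the cap on effort grows, optimal welfare converges to the value of a convex tagging problem in which less elastic workers face weakly higher taxes. For type densities that vanish at the extreme wages, we prove a dichotomy: either lotteries are useless at every cap, or the remaining welfare gap is of exact order $1/\log(\text{cap})$. We compute the leading constant when the tagging optimum is regular. With finitely many types the gap instead follows a power law. Lotteries can be useless only if the deterministic optimum pools the lowest-wage workers of all elasticities, and they are always useful when some workers are sufficiently inelastic.

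## 1 Introduction

Random tax schedules can screen workers who differ in the curvature of their disutility of labor. Shen, Kübler, Yang and Zhou (2025), henceforth SKYZ, show how powerful this can be when wages and Frisch elasticities are both private. A small chance of having to earn an enormous income hardly matters to an elastic worker, but it deters an inelastic one. With finitely many types, their Proposition 5.1 shows that the constraints preventing less elastic types from imitating more elastic ones become costless as the effort cap $a_{\max}$ tends to infinity. In their 25-type calibration, lotteries remove 27% of the welfare loss from private information in this limit, against about 3.5% at $a_{\max}=1.2$.

This raises a question: how extreme must lotteries be to deliver the limiting gain? In this paper, we show that the answer depends sharply on whether elasticities lie on a grid.

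We first identify the limit for a continuum of types. It is the value $V_\infty$ of a problem in which the planner observes the elasticity but must give more elastic workers larger budget sets. Let $V(a_{\max})$ be optimal welfare under the cap. Our main result is that, unless a deterministic tax already attains $V_\infty$,
$$
V_\infty-V(a_{\max})\asymp \frac1{\log a_{\max}} .
$$
No regularity of the optimum is assumed. The upper bound uses a density that vanishes at the two extreme wages; without this, we obtain it up to a factor $\log\log a_{\max}$. When the limiting allocation is Lipschitz and has no bunching, we also find the constant. In terms of the elasticity-specific tax schedules $T_p$, where $p=1+1/\eta$,
$$
V_\infty-V(a_{\max})=\frac{1}{\log a_{\max}}\left(\frac{\text{mean of }\partial_pT_p/(1-T_p')}{\text{mean consumption}}+o(1)\right).
$$
Asymptotically, halving the gap therefore requires squaring the cap. On a finite type space the gap is a power of $1/a_{\max}$, and we determine the exponent.

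We then ask which side of the dichotomy applies. Lotteries are useless only if the deterministic optimum pools low-wage workers of every elasticity at a single income. Moreover, for a given wage distribution and highest elasticity, lotteries are useful as soon as the lowest elasticity is small enough, whatever the correlation between wages and elasticities.

**Related Literature.** Random taxation is studied by Weiss (1976), Brito et al. (1995) and Hellwig (2007). We take the comparison with certainty equivalents from this literature. Gauthier and Laroque (2014) characterize when small lotteries improve on a deterministic optimum. In a one-dimensional model, Gauthier and Laroque (2024) find that bunching is necessary for randomization to be useful. In our model, bunching is necessary for it to be useless.

The closest work is SKYZ. The model, the one-directional relaxation and the lotteries with an atom at the cap are theirs. They prove convergence for finitely many types, without a rate. The use of rare extreme outcomes goes back to Mirrlees (1999), and Shen and Kübler (2026) obtain a related limit in Ramsey taxation. To our knowledge, the continuum limit, the rates and the criterion of Section 4 are new.

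Tagging is due to Akerlof (1978). Deterministic taxation with heterogeneous elasticities is studied by Judd et al. (2017), Jacquet and Lehmann (2021), and Sturm Becko and Sztutman. Our proofs use a variational inequality as in Rochet and Choné (1998), a no-kink argument in the spirit of Carlier and Lachand-Robert (2001), the classical method of characteristics, and the tax perturbation of Saez (2001).

**Roadmap.** Section 2 relates lotteries to tagging. Section 3 states the rates of convergence. Section 4 gives conditions under which lotteries raise welfare, and Section 5 concludes. Appendix A contains all proofs.

## 2 Lotteries and Tagging

### 2.1 General Setup

A worker has wage $\omega=e^t$ and Frisch elasticity $\eta=1/(p-1)$. Her type $\theta=(t,p)$ lies in
$$
\Theta=(t_-,t_+)\times P,\qquad P=(p_-,p_+),
$$
where both intervals are bounded and $p_->1$. We write $\omega_\pm$, $\eta_{\min}$ and $\eta_{\max}$ for the extreme wages and elasticities. With $v=\log c$, utility from consumption $c>0$ and income $y\ge0$ is
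$$
u_\theta(v,y)=v-k_\theta(y),\qquad k_\theta(y)=\frac{(y/\omega)^p}{p}=\psi y^p,\qquad \psi=\frac{\omega^{-p}}p .
$$
Types have a probability density $f$ that is Lipschitz and positive on $\Theta$. Some results also use the boundary condition
$$
f(t_-,p)=f(t_+,p)=0\quad\text{for all }p. \tag{B}
$$
Population means are written $\int\cdot\,f$, and $\mathbb E$ is the expectation over a lottery. The letter $C$ denotes positive constants that may depend on the economy but not on $a_{\max}$.

A mechanism measurably assigns a random pair $(c_\theta,y_\theta)$ to each type, with $0\le y_\theta\le\omega a_{\max}$. The *lottery problem* is
$$
\begin{aligned}
V(a_{\max})=\sup\ &\int \mathbb E\,u_\theta(\log c_\theta,y_\theta)\,f\\
\text{s.t. }\ &\mathbb E\,u_\theta(\log c_\theta,y_\theta)\ge \mathbb E\,u_\theta(\log c_{\theta'},y_{\theta'})\quad\text{for all }\theta,\theta',\\
&\textstyle\int \mathbb E c_\theta\, f\le\int\mathbb E y_\theta\, f<\infty .
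\end{aligned}\tag{2.1}
$$
This is the problem in Section 5 of SKYZ, with a continuum of types and no exogenous bounds on consumption. We denote by $V_D$ the supremum over deterministic mechanisms with no cap, and we set $L=\log a_{\max}$.

### 2.2 The Tagging Problem

**Definition 2.1.** A deterministic allocation $(v_\theta,x_\theta)_{\theta\in\Theta}$ of log consumption and income is *tagged* if
$$
U(\theta):=u_\theta(v_\theta,x_\theta)\ge u_\theta(v_{\theta'},x_{\theta'})\qquad\text{whenever }p\le p'. \tag{2.2}
$$
The *tagging problem* maximizes $\int Uf$ over tagged allocations subject to the resource constraint. Its value is $V_\infty$.

To explain the name, call the types with exponent $p$ *group $p$*. If each group chooses from its own menu and the menus shrink as $p$ increases, the resulting allocation is tagged. Conversely, a tagged allocation is chosen from the menus
$$
\mathcal B_p=\{(v,x):u_{\theta'}(v,x)\le U(\theta')\text{ for all }\theta'\text{ with }p'\le p\}. \tag{2.3}
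$$

Two properties of tagged allocations are used throughout. Write $m=(x/\omega)^p$.

- For fixed $p$, $U$ is an upper envelope of affine functions of $\psi$. It is therefore convex in $\psi$, both $v$ and $x$ are nondecreasing in $t$, and $U_t=m$ wherever the derivative exists.
- The function $U+1/p$ is nonincreasing in $p$. This follows from (2.2), since $a^{p'}/p'-a^p/p\ge 1/p'-1/p$ for $a\ge0$ and $p\le p'$.

For a multiplier $\gamma>0$, define the Lagrangian $\mathcal L=\int\ell_\theta(v_\theta,x_\theta)f$, where
$$
\ell_\theta(v,x)=u_\theta(v,x)+\gamma(x-e^v)=U-\gamma e^{U+m/p}+\gamma\omega m^{1/p}.
$$
The last expression is strictly concave in $(U,m)$. Its partial derivatives are $1-\gamma c$ and the *wedge*
$$
w=\frac\gamma p\Big(\frac xm-c\Big),
$$
which has the sign of the marginal tax rate.

**Proposition 2.1.** *The tagging problem has a solution $(v^*,x^*)$, unique up to null sets, with values in a compact subset of $\mathbb R\times(0,\infty)$. It balances the budget. It maximizes $\mathcal L$ over all tagged allocations for $\gamma=1/\int c^*f$, and $1/\gamma\le2\omega_+$. If a bounded tagged allocation has utility $U^*+d$, then*
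$$
\int\big[(1-\gamma c^*)\,d+w^*d_t\big]f\le0. \tag{2.4}
$$

**Proof.** See Appendix A.1. $\square$

From now on $\gamma$ denotes this multiplier. Given a lottery mechanism, define its certainty equivalents and risk premia by
$$
v_\theta=\mathbb E\log c_\theta,\qquad x_\theta=\|y_\theta\|_p=(\mathbb E y_\theta^p)^{1/p},\qquad R_\theta=x_\theta-\mathbb Ey_\theta\ge0 .
$$

**Lemma 2.1.** *Every tagged allocation satisfies*
$$
V_\infty-\mathcal L\ \ge\ \frac1C\int\min\{1,|U-U^*|^2+|m-m^*|^2\}\,f .
$$
*The certainty equivalents of a feasible mechanism, with or without a cap, form a tagged allocation, and the mechanism's welfare is at most $\mathcal L-\gamma\int Rf$. In particular, $V(a_{\max})\le V_\infty$ and $V_D\le V_\infty$.*

**Proof.** See Appendix A.2. $\square$

### 2.3 The Cost of Deterrence

The risk premium is output that is wasted in order to deter less elastic types. The next lemma bounds the deterrence that it can buy.

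**Lemma 2.2.** *Let $y\in[0,A]$ be random, with $0<x=\|y\|_p<A$ and $R=x-\mathbb Ey$. Every type $\theta'$ with exponent $q>p$ satisfies*
$$
\mathbb E\,k_{\theta'}(y)\le k_{\theta'}(x)+\Gamma\,k_{\theta'}'(x)\,R,\qquad \Gamma=\frac{(A/x)^{q-p}-1}{1-(A/x)^{1-p}} .
$$

**Proof.** See Appendix A.3. $\square$

For fixed $q-p$, the factor $\Gamma$ grows like a power of $A$. For nearby exponents it is only about $(q-p)\log A$. This is the source of the two rates.

The following converse turns an increasing profile of required incomes into lotteries, while respecting all global constraints.

**Lemma 2.3.** *For each $C_0\ge1$ there is $K$ such that the following holds whenever $\lambda\ge1$ and $\log A\ge K\lambda$. Let $g:\mathbb R\to[-C_0,C_0]$ be an antiderivative of a function $s$ such that $0\le s\le C_0\lambda$ and $e^{-\lambda q}s(q)$ is nonincreasing. Then for each $p\in P$ there is a two-point lottery $y\in[0,A]$ with*
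$$
\|y\|_p=x:=e^{g(p)},\qquad \|y\|_q\ge e^{g(q)}\ \text{ for all }q\in P,\qquad x-\mathbb Ey\le\frac{x\,s(p)}{\log(A/x)-1-p\,s(p)} .
$$
*The last denominator is at least $\frac12\log A$.*

**Proof.** See Appendix A.4. $\square$

## 3 Rates of Convergence

### 3.1 A Continuum of Types

We first show that lotteries approximate tagging.

**Theorem 3.1.** *As $a_{\max}\to\infty$, $V(a_{\max})\to V_\infty$. For all large $a_{\max}$, the gap $V_\infty-V(a_{\max})$ is at most $C/L$ if (B) holds, and at most $C(\log L)/L$ in general.*

**Proof.** See Appendix A.5. $\square$

Faster convergence is possible only when there is nothing to gain from lotteries.

**Theorem 3.2.** *Exactly one of the following holds.*

1. *$V_D=V_\infty$. Then $(v^*,x^*)$ satisfies all incentive constraints, and $V(a_{\max})=V_D$ for all large $a_{\max}$.*
2. *$V_D<V_\infty$. Then $V_\infty-V(a_{\max})\ge 1/(CL)$ for all large $a_{\max}$.*

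**Proof.** See Appendix A.6. $\square$

Under (B), the gap in the second case is thus of exact order $1/\log a_{\max}$.

The proof of Theorem 3.2 is a rigidity argument. A gap of size $o(1/L)$ leaves too little risk to separate neighboring groups. The tagging optimum must then satisfy the deterministic envelope condition in $p$, which is a Hamilton–Jacobi equation. Optimality rules out kinks in its solution, and the geometry of its characteristics then yields all the missing incentive constraints.

### 3.2 The Leading Constant

**Definition 3.1.** The tagging optimum is *regular* if $(v^*,x^*)$ can be chosen Lipschitz on $\Theta$, with $v^*$ strictly increasing in $t$ for every $p$. In that case we set
$$
\kappa=\int\Big(\partial_px^*-\frac{\partial_pv^*}{k_\theta'(x^*)}\Big)f .
$$

The integrand is the rate at which the income required for a given consumption level rises with $p$. It is nonnegative by (2.2). If group $p$ faces a smooth schedule $c=x-T_p(x)$, it equals $\partial_pT_p/(1-T_p')$.

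**Theorem 3.3.** *If (B) holds and the tagging optimum is regular, then*
$$
\lim_{a_{\max}\to\infty}\ \big(V_\infty-V(a_{\max})\big)\log a_{\max}=\frac{\kappa}{\int c^*f}.
$$

**Proof.** See Appendix A.7. $\square$

The hypotheses of the theorem are compatible with a strictly positive limit.

**Remark 3.1.** *On every rectangle $\Theta$ there is a density satisfying (B) whose tagging optimum is regular and has $\kappa>0$.*

**Proof.** See Appendix A.8. $\square$

### 3.3 Comparison with Finitely Many Types

In this subsection only, $\Theta$ is a finite set with positive weights. The results of Section 2 remain valid with sums in place of integrals, and with $d_t$ read as the change in $m$.

**Proposition 3.1.** *Suppose that $(v^*,x^*)$ violates some incentive constraint, and let*
$$
\alpha=\min\{p-p':u_\theta(v^*_{\theta'},x^*_{\theta'})>U^*(\theta)\}>0 .
$$
*Then $V_\infty-V(a_{\max})\asymp a_{\max}^{-\alpha}$ as $a_{\max}\to\infty$.*

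**Proof.** See Appendix A.9. $\square$

The calibration in SKYZ has $p\in\{2,3,4,6,9\}$, so its gap is $O(1/a_{\max})$. By Theorem 3.2, no economy in our continuum class that gains from lotteries converges at any polynomial rate.

## 4 When Does Randomization Raise Welfare?

We return to the continuum. Let $V_0=\int(t-1/p)f$ be welfare under laissez-faire, and let $\rho=2\omega_+/\omega_-$.

**Theorem 4.1.** *Suppose that $V_D=V_\infty$. Then:*

1. *There is $\delta>0$ such that the deterministic optimum assigns its lowest income to all types with*
$$
\log(\omega/\omega_-)<\delta\,(1/p-1/p_+).
$$
2. *The gain from redistribution satisfies $V_D-V_0\le\rho^{\eta_{\min}/\eta_{\max}}-\rho^{-\eta_{\min}}$.*

**Proof.** See Appendix A.10. $\square$

The intuition is as follows. Without pooling, the lowest-wage inelastic workers earn more than the lowest-wage elastic workers. They are in the interior of the income distribution and face a positive marginal tax rate. Tagging lets the planner impose a slightly higher minimum income on inelastic workers alone. This raises revenue at first order and costs them utility only at second order.

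**Corollary 4.1.** *Under either of the following conditions, $V(a_{\max})>V_D$ for all large $a_{\max}$, and the second case of Theorem 3.2 applies.*

1. *Some optimal deterministic allocation has no atom at the bottom of its income distribution.*
2. *$\eta_{\min}<\bar\eta$, where $\bar\eta>0$ depends only on $\eta_{\max}$ and on the marginal distribution of wages.*

**Proof.** See Appendix A.11. $\square$

## 5 Conclusion

With heterogeneous elasticities, unbounded lotteries amount to a one-directional form of tagging. This tagging is valuable under weak conditions, but bounded lotteries approach its value only logarithmically. Welfare gains computed on a coarse elasticity grid with a large cap should be read with this in mind. Two points remain open: whether the factor $\log\log a_{\max}$ can be removed without (B), and what the leading constant is when the tagging optimum has bunching.

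## References

Akerlof, G. (1978). "The Economics of 'Tagging' as Applied to the Optimal Income Tax, Welfare Programs, and Manpower Planning." *American Economic Review* 68.

Brito, D., J. Hamilton, S. Slutsky and J. Stiglitz (1995). "Randomization in Optimal Income Tax Schedules." *Journal of Public Economics* 56.

Carlier, G. and T. Lachand-Robert (2001). "Regularity of Solutions for Some Variational Problems Subject to a Convexity Constraint." *Communications on Pure and Applied Mathematics* 54.

Gauthier, S. and G. Laroque (2014). "On the Value of Randomization." *Journal of Economic Theory* 151.

Gauthier, S. and G. Laroque (2024). "Random Redistribution and Discrimination." Working paper.

Hellwig, M. (2007). "The Undesirability of Randomized Income Taxation under Decreasing Risk Aversion." *Journal of Public Economics* 91.

Jacquet, L. and E. Lehmann (2021). "Optimal Income Taxation with Composition Effects." *Journal of the European Economic Association* 19.

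Judd, K., D. Ma, M. Saunders and C.-L. Su (2017). "Optimal Income Taxation with Multidimensional Taxpayer Types." Working paper.

Mirrlees, J. (1999). "The Theory of Moral Hazard and Unobservable Behaviour: Part I." *Review of Economic Studies* 66.

Rochet, J.-C. and P. Choné (1998). "Ironing, Sweeping, and Multidimensional Screening." *Econometrica* 66.

Saez, E. (2001). "Using Elasticities to Derive Optimal Income Tax Rates." *Review of Economic Studies* 68.

Shen, C. and F. Kübler (2026). "Optimal Random Taxation." arXiv:2610.32681.

Shen, C., F. Kübler, Y. Yang and Z. Zhou (2025). "A Lagrangian Approach to Optimal Randomization." arXiv:2504.15997, version of May 2026.

Sturm Becko, J. and A. Sztutman. "Income Taxation with Elasticity Heterogeneity." Working paper.

Weiss, L. (1976). "The Desirability of Cheating Incentives and Randomness in the Optimal Income Tax." *Journal of Political Economy* 84.

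# Appendix

## A Proofs

### A.1 Proof of Proposition 2.1

Constraint (2.2) reads
$$
v_\theta-\psi x_\theta^p\ge v_{\theta'}-\psi\,(x_{\theta'}^{p'})^{p/p'} .
$$
Since $p\le p'$, the tagged allocations form a convex set in the variables $(v,x^p)$, or equivalently in $(U,m)$. Fix any $\gamma>0$.

**Step 1. Truncation.** We modify a tagged allocation three times. Each change keeps the menus nested and weakly raises $\ell_\theta$ for every type.

First, intersect the menus (2.3) with $\{e^v\le x+1/\gamma\}$. Best choices exist because the upper level sets of $u_\theta$ in this set are compact. A type who loses her contract $(v,x)$ can still choose $(v',x)$ with $v'=\log(x+1/\gamma)$. Her new value of $\ell_\theta$ is therefore at least $u_\theta(v',x)-1=\ell_\theta(v',x)$. This is at least $\ell_\theta(v,x)$, because $v-\gamma e^v$ is decreasing where $e^v\ge1/\gamma$.

Second, add the budget line $e^v=x-T$ to every menu, with $T$ so large that $k_\theta'(T)\ge\gamma$ for all $\theta$. A type who switches chooses a point with $c\,k'_\theta(x)=1$ and $c\le1/\gamma$. There $\nabla\ell_\theta=(1-\gamma c)\nabla u_\theta$ in the variables $(v,x^p)$. In these variables $u_\theta$ is linear and $\ell_\theta$ is concave, so the switch raises $\ell_\theta$. Now $U\ge-C$ and $e^v\le x+1/\gamma$, which together bound $x$ and $|v|$.

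Third, recompute the menus (2.3) and intersect them with $\{x\ge x_-\}$ for a small $x_->0$. Each menu is convex in $(v,x^p)$, so a type with $x<x_-$ moves to income $x_-$. Her $v$ rises by an amount between $0$ and $k_\theta(x_-)-k_\theta(x)$. Hence $\ell_\theta$ rises by at least $(\gamma-Ck_\theta'(x_-))(x_--x)$, which is positive for small $x_-$.

It thus suffices to maximize $\mathcal L$ over allocations with values in a compact subset of $\mathbb R\times(0,\infty)$. This subset can be chosen locally uniformly in $\gamma$.

**Step 2. Existence for fixed $\gamma$.** Along any sequence of such allocations, the $U_n$ are uniformly Lipschitz in $t$, and $U_n+1/p$ is monotone in $p$. Helly's theorem and a diagonal argument give a subsequence converging pointwise to some $U$. Set $x=\limsup x_n$ and $v=U+k_\theta(x)$. Passing to the limit in (2.2), along a further subsequence depending on $\theta'$, shows that $(v,x)$ is tagged. Convexity in $\psi$ gives $x_n\to x$ almost everywhere.

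A maximizer therefore exists. It is unique up to null sets by strict concavity. The same compactness argument shows that its budget surplus is continuous in $\gamma$.

**Step 3. Choice of $\gamma$.** Adding a constant to $v$ preserves (2.2), so the maximizer has $\int cf=1/\gamma$. Comparing it with the constant allocation $(-\log\gamma,\bar x)$ gives
$$
\int(\gamma x-k_\theta(x))f\ge\gamma\bar x-\int k_\theta(\bar x)f .
$$
With $\bar x=1$, this shows that the surplus is positive for large $\gamma$. With $\bar x=0$ and $k_\theta(x)\ge x/\omega_+-1$, it gives $(1/\omega_+-\gamma)\int xf\le1$, so the surplus is negative for small $\gamma$.

Some $\gamma$ therefore balances the budget. Its maximizer solves the tagging problem, and the last inequality yields $1/\gamma\le2\omega_+$. Any other solution also maximizes $\mathcal L$, which proves uniqueness. Finally, (2.4) is the first-order condition along a segment in $(U,m)$.

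### A.2 Proof of Lemma 2.1

Regard $\ell_\theta$ as a function of $X=(U,m)$, and let
$$
j_\theta(X)=\ell_\theta\big(\tfrac{X+X^*}2\big)-\tfrac12\ell_\theta(X)-\tfrac12\ell_\theta(X^*).
$$
By concavity, $j_\theta$ is nondecreasing along rays from $X^*$. Near $X^*$, the Hessian of $\ell_\theta$ is negative definite, uniformly in $\theta$. Hence $j_\theta(X)\ge\min\{1,|X-X^*|^2\}/C$. The midpoint allocation is tagged, so its Lagrangian is at most $V_\infty$. This gives $V_\infty-\mathcal L\ge2\int j_\theta f$.

The certainty equivalents are tagged because $\|y\|_p\le\|y\|_{p'}$ for $p\le p'$. The welfare bound follows by adding $\gamma$ times the budget surplus to welfare and using $\mathbb Ec\ge e^v$.

### A.3 Proof of Lemma 2.2

On $[0,A/x]$, let $H(z)=z^q/q-z^p/p-\Gamma(z^p/p-z)$. Then
$$
H'(z)=(z^{p-1}-1)\Big[\frac{z^{q-p}-1}{1-z^{1-p}}-\Gamma\Big].
$$
With $z=e^\zeta$, the fraction is the ratio of the positive increasing function $(e^{(q-p)\zeta}-1)/\zeta$ to the positive decreasing function $(1-e^{-(p-1)\zeta})/\zeta$. It is therefore at most $\Gamma$, and $H$ is maximal at $z=1$.

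For $z=y/x$ we have $\mathbb Ez^p=1$. The inequality $\mathbb EH(z)\le H(1)$ then reads $\mathbb Ez^q\le1+q\Gamma R/x$. Multiplying by $k_{\theta'}(x)$ proves the claim.

### A.4 Proof of Lemma 2.3

Write $s=s(p)$ and $\Lambda=\log(A/x)$. By taking $K$ large, we can make $\Lambda$ exceed any given multiple of $\lambda$ and ensure that $\Lambda-1-ps\ge\frac12\log A$.

**Step 1. The lottery.** For $\delta\in[0,\frac12]$, let
$$
y=A\ \text{ with probability }\pi=\delta e^{-p\Lambda},\qquad y=x\Big(\frac{1-\delta}{1-\pi}\Big)^{1/p}\ \text{ otherwise}. \tag{A.1}
$$
Then $z=y/x$ satisfies $\mathbb Ez^p=1$. The quantity $\mathbb E[z^p\log z]$ is continuous in $\delta$, vanishes at $\delta=0$, and is at least $\delta(\Lambda-1)$. We can thus choose $\delta\le ps/(\Lambda-1)$ so that it equals $ps$. The risk premium satisfies
$$
1-\mathbb Ez\le1-(1-\delta)^{1/p}\le\frac{\delta}{p(1-\delta)}\le\frac s{\Lambda-1-ps}.
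$$

Fix a real $\tau$. By convexity in $\zeta$, we have $e^{\tau\zeta}-1\ge\zeta(e^{\tau\Lambda}-1)/\Lambda$ for $\zeta\le0$ and for $\zeta=\Lambda$. Applying this to $\zeta=\log z$ gives
$$
\mathbb Ez^{p+\tau}\ge N(\tau):=1+ps\,\frac{e^{\Lambda\tau}-1}{\Lambda}.
$$
It remains to show that, whenever $p+\tau\in P$,
$$
N(\tau)\ge G(\tau):=\exp\{(p+\tau)(g(p+\tau)-g(p))\}.
$$
The hypothesis on $s(\cdot)$ gives $g(p+\tau)-g(p)\le s(e^{\lambda\tau}-1)/\lambda$ for both signs of $\tau$.

**Step 2. The case $\tau>0$.** Here $G(\tau)\le e^{p_+C_0\lambda\tau}$ and $s(p+\tau)\le se^{\lambda\tau}$. Therefore, almost everywhere,
$$
G'(\tau)\le e^{p_+C_0\lambda\tau}\,se^{\lambda\tau}(p+2\tau)\le ps\,e^{\Lambda\tau}=N'(\tau).
$$
Since $G(0)=N(0)$, the claim follows.

**Step 3. The case $\tau=-h<0$.** We use the elementary bounds
$$
\frac1{1+b}\le\frac{1-e^{-b}}b\le\frac1{1+b/2}\qquad(b>0).
$$
Since $p-h\ge1$, we have $p-h\ge p/(1+h)$. Hence $G\le e^{-\phi}$ with $\phi=psh/[(1+h)(1+\lambda h)]$. When $\Lambda/\lambda$ is large enough,
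$$
1-G\ge\frac\phi{1+\phi}=\frac{psh}{(1+h)(1+\lambda h)+psh}\ge\frac{psh}{1+\Lambda h/2}\ge1-N .
$$

### A.5 Proof of Theorem 3.1

**Step 1. The optimal schedules.** Let $I=[v_-,v_+]$ contain the range of $v^*$ in its interior, and let $0<x_-\le\inf x^*$. The log income at which type $\theta$ is indifferent between log consumption $v$ and her own contract is
$$
i(v;\theta)=t+\tfrac1p\log\big(p\,(v-U^*(\theta))_+\big).
$$
For $v\in I$ and $p\in P$, define
$$
g_0(v,p)=\max\Big\{\log x_-,\ \sup_{\theta':\,p'\le p}i(v;\theta')\Big\},\qquad\Phi(v,p)=e^{p\,g_0(v,p)} .
$$
Extend $g_0$ to all real $p$ by its limits at $p_\pm$. The following properties hold.

- The function $g_0$ is bounded and nondecreasing in $p$.
- Where $i\ge\log x_-$, its first two derivatives in $v$ are uniformly bounded. Hence $g_0$ is uniformly Lipschitz in $v$. Moreover, for some $C_1$, each function $\varphi_p=g_0(\cdot,p)+C_1v^2$ is convex, and its second derivative is a measure $\nu_p\ge dv$.
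- The function $\Phi(\cdot,p)$ is convex, because $p/p'\ge1$.
- By (2.2), $g_0(v^*_\theta,p)=\log x^*_\theta$. Also, $v^*_\theta$ maximizes $v-\psi\Phi(v,p)$ over $I$.

**Step 2. The mechanism.** Let $A=\omega_-a_{\max}$ and $\lambda=(\log A)/K$, and define
$$
g(v,p)=\int_0^\infty g_0(v,p+\tau)\,\lambda e^{-\lambda\tau}d\tau,\qquad s=\lambda(g-g_0). \tag{A.2}
$$
Then $g(v,\cdot)$ is an antiderivative of $s(v,\cdot)$. The function
$$
e^{-\lambda p}s(v,p)=\lambda^2\int_p^\infty\big(g_0(v,q)-g_0(v,p)\big)e^{-\lambda q}dq
$$
is nonnegative and nonincreasing in $p$. Lemma 2.3, with $C_0=1+2\sup|g_0|$, provides lotteries $y_{v,p}$.

Let $\tilde\Phi=e^{pg}$, and let $\tilde v_\theta$ be the largest maximizer of $v-\psi\tilde\Phi(v,p)$ over $I$. Give type $\theta$ consumption $e^{\tilde v_\theta}$ and the lottery $y_{\tilde v_\theta,p}$. This is incentive compatible, because any contract $(v',y_{v',p'})$ gives her at most $v'-\psi\tilde\Phi(v',p)$.

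Tildes denote the certainty equivalents of this mechanism, and $D=U^*-\tilde U$. We bound the loss in the Lagrangian,
$$
\mathcal E=V_\infty-\mathcal L(\tilde v,\tilde x)+\gamma\int Rf .
$$

**Step 3. The loss in one group.** Fix $p$. By concavity,
$$
\ell_\theta(v^*,x^*)-\ell_\theta(\tilde v,\tilde x)\le(1-\gamma\tilde c)D+\tilde wD_t .
$$
The wedge $\tilde w$ is a Lipschitz function of $(t,\tilde v)$, and $\tilde v$ is nondecreasing in $t$. Integration by parts gives
$$
\int\big[\ell_\theta(v^*,x^*)-\ell_\theta(\tilde v,\tilde x)\big]f\,dt\le C\int|D|\,(dt+f\,d\tilde v)+C\sum_\pm f(t_\pm,p)\,|D(t_\pm,p)|. \tag{A.3}
$$
Let $\Delta=\tilde\Phi-\Phi\ge0$, which is comparable to $g-g_0$. Revealed preference gives
$$
\psi\Delta(\tilde v)\le D\le\psi\Delta(v^*). \tag{A.4}
$$
In particular $D\ge0$, and Lemma 2.3 gives $R\le Cs(\tilde v,p)/\lambda\le CD$.

The variable $\xi=1/\psi$ is a smooth increasing function of $t$, and $\xi$ is a subgradient of $\Phi$ at $v^*$. Therefore
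$$
\int D\,dt\le C\int\Delta(v^*)\,d\xi\le C\int\Delta\,\Phi''(dv).
$$

To bound $\int D\,d\tilde v$, let $\hat\Phi$ be the convex envelope of $\tilde\Phi$, and let $\hat\Delta=\hat\Phi-\Phi\in[0,\Delta]$. Let $W$ and $\tilde W$ be the Legendre transforms of $\Phi$ and $\tilde\Phi$ on $I$, defined for all real $\xi$. On the range of $\xi(t)$ we have $W-\tilde W=\xi D$ and $\tilde W'=\tilde v$ almost everywhere. On the whole line, $W-\tilde W$ is nonnegative, and it equals $\hat\Delta(v_\pm)$ near $\pm\infty$. Integration by parts and Fubini's theorem give
$$
\begin{aligned}
\int_{\mathbb R}(W-\tilde W)\,d(W'+\tilde W')&=\big[2v\hat\Delta\big]_{v_-}^{v_+}-\int_{\mathbb R}(W'^2-\tilde W'^2)\,d\xi\\
&=\big[2v\hat\Delta\big]_{v_-}^{v_+}-\int_I2v\hat\Delta'\,dv=2\int_I\hat\Delta\,dv .
\end{aligned}
$$
Hence $\int D\,d\tilde v\le C\int_I\Delta\,dv$. Since $dv+\Phi''(dv)\le C\nu_p$, we conclude that
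$$
\int D\,(dt+d\tilde v)\le C\int(g-g_0)(v,p)\,\nu_p(dv). \tag{A.5}
$$

**Step 4. Summing over groups.** Let $C_2$ bound all the slopes $|\varphi_p'|$, and define the bounded function
$$
Q(p)=2C_2\big(\varphi_p(v_-)+\varphi_p(v_+)\big)-\int_I\varphi_p'^2\,dv .
$$
For $q>p$ we have $\varphi_q\ge\varphi_p$, and
$$
\int(\varphi_q-\varphi_p)\,d(\nu_p+\nu_q)=\big[(\varphi_q-\varphi_p)(\varphi_p'+\varphi_q')\big]_{v_-}^{v_+}-\int_I(\varphi_q'^2-\varphi_p'^2)\,dv\le Q(q)-Q(p).
$$
The right side of (A.5) is thus at most
$$
C\int_0^\infty\big(Q(p+\tau)-Q(p)\big)\lambda e^{-\lambda\tau}d\tau .
$$
Its integral over $P$ is at most $C/\lambda$, because $\int_P(Q(p+\tau)-Q(p))\,dp\le2\tau\sup|Q|$. Under (B), both $\mathcal E$ and $\int|D|f$ are therefore $O(1/L)$.

Without (B), we must also bound the boundary terms in (A.3). Let $h=(\log\lambda)/\lambda$, so that $g(v,p)\le g_0(v,p+h)+C/\lambda$. For $p+h\in P$, type $(t,p)$ can choose $v^*(t,p+h)$, and so
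$$
D(t,p)\le U^*(t,p)-U^*(t,p+h)+Ch .
$$
Hence $\int_PD(t,p)\,dp\le Ch$ uniformly in $t$, and $\mathcal E=O((\log L)/L)$.

**Step 5. Balancing the budget.** Let $\bar y$ and $\bar c$ be mean output and mean consumption in the mechanism. Then
$$
\gamma(\bar y-\bar c)=\int Df-\mathcal E,
$$
and $\bar c\to1/\gamma$ by Lemma 2.1. Multiplying all consumption by $\bar y/\bar c$ preserves incentives and balances the budget. The resulting welfare is
$$
\int\tilde Uf+\log(\bar y/\bar c)=V_\infty-\mathcal E+o\Big(\mathcal E+\int|D|f\Big). \tag{A.6}
$$
This proves the theorem.

### A.6 Proof of Theorem 3.2

The theorem follows from the next proposition. Its hypothesis holds if $V_D=V_\infty$, and also if $\liminf L\,(V_\infty-V(a_{\max}))=0$. Its conclusion gives the first case of the theorem, because $x^*$ is bounded.

We use the coordinates $(t,r)$ with $r=-1/p$, in which $\Theta$ is again a rectangle. We write $z=\log m^*$.

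**Proposition A.1.** *Suppose that $L_n\to\infty$ and that there are feasible mechanisms with welfare $V_\infty-o(1/L_n)$, each of which is deterministic or has cap $e^{L_n}$. Then:*

1. *$(v^*,x^*)$ is continuous.*
2. *Through each point of $\Theta$, the chord of $\Theta$ with slope $dt/dr=z$ carries constant values of $z$, $v^*$ and $x^*$. We call this chord a leaf.*
3. *For every $\theta_0$, the function $\theta\mapsto U^*(\theta)-u_\theta(v^*_{\theta_0},x^*_{\theta_0})$ is nondecreasing along each segment starting at $\theta_0$. In particular, all incentive constraints hold.*

**Proof.** **Step 1. $U^*$ is Lipschitz.** In the $n$-th mechanism, type $(t,p+h)$ does not imitate $(t,p)$. By Lemma 2.2 with $A=\omega_+e^{L_n}$,
$$
U_n(t,p)-U_n(t,p+h)\le k_{t,p+h}(x_n)-k_{t,p}(x_n)+\Gamma\,k'_{t,p+h}(x_n)\,R_n, \tag{A.7}
$$
where $x_n$ and $R_n$ are evaluated at $(t,p)$. For a deterministic mechanism the last term is absent.

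Let $e_n=R_n+\min\{1,|U_n-U^*|^2+|m_n-m^*|^2\}$. By Lemma 2.1, $L_n\int e_nf\to0$. Along a subsequence, $L_n\int e_nf\,dp\to0$ for almost every $t$. Fix such a $t$ and a compact interval in $P$, and let $h=1/L_n$.

Averaging over translates, we find a grid $(p_j)$ of mesh $h$ in this interval with $\sum_je_n(t,p_j)\to0$. On this grid, $U_n-U^*$ and $x_n-x^*$ tend to zero uniformly, $\Gamma$ is bounded, and $\sum_jR_n\to0$. Summing (A.7) gives, uniformly in $i<j$,
$$
U^*(t,p_i)-U^*(t,p_j)\le\sum_{l=i}^{j-1}h\,(\partial_pk)_{t,p_l}\big(x^*(t,p_l)\big)+o(1). \tag{A.8}
$$
The right side is at most $C(p_j-p_i)+o(1)$. Since $U^*+1/p$ is nonincreasing in $p$, it follows that $U^*(t,\cdot)$ is Lipschitz, with a constant independent of $t$ and of the interval. As $U^*$ is also Lipschitz in $t$, it is Lipschitz on $\Theta$.

**Step 2. $x^*$ is continuous.** Suppose that $x^*(\cdot,p_0)$ jumps at $t_0$, with one-sided limit contracts $(v_1,x_1)$ and $(v_2,x_2)$. Define
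$$
v_0=\tfrac12(v_1+v_2),\qquad x_0^{p_0}=\tfrac12(x_1^{p_0}+x_2^{p_0}),\qquad u_j(\theta)=u_\theta(v_j,x_j).
$$
For $p\le p_0$ we have $U^*\ge\max\{u_1,u_2\}$. The power mean of $x_1$ and $x_2$ has a positive derivative in the exponent, so $\frac12(u_1+u_2)-u_0\ge(p_0-p)/C$. On the line $p=p_0$ we have $\max\{u_1,u_2\}-u_0\ge|t-t_0|/C$. Since these functions are Lipschitz, the two bounds give
$$
U^*-u_0\ge\frac{|t-t_0|+|p-p_0|}{C}\qquad\text{for }p\le p_0 .
$$

Offer the additional contract $(v_0+\epsilon,x_0)$ to the groups $p\le p_0$. The new allocation is tagged. The utility gain $d$ is at most $\epsilon$ and is supported within distance $C\epsilon$ of $(t_0,p_0)$. Hence $\iint d\le C\epsilon^3$.

Let $w_0(\theta)$ be the wedge of type $\theta$ at the new contract. It is smooth in $\theta$. On compact sets the wedge is Lipschitz in $U$ and has a strictly negative derivative in $m$. Therefore
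$$
(w^*-w_0)\,d_t\ge d_t^2/C-Cd .
$$
Also $\int fw_0d_t\,dt=-\int(fw_0)_t\,d\,dt$. Since $f(t_0,p_0)>0$, inequality (2.4) yields $\iint d_t^2\le C\iint d\le C\epsilon^3$.

By Step 1, however, $d(t_0,p)\ge\epsilon/2$ for $p_0-\epsilon/C\le p\le p_0$. On each such line the Cauchy–Schwarz inequality gives $\int d_t^2\,dt\ge\epsilon/C$. Hence $\iint d_t^2\ge\epsilon^2/C$, a contradiction for small $\epsilon$.

Thus $U^*$ is everywhere differentiable in $t$. Being continuous and convex in $\psi$, it has a jointly continuous derivative $U^*_t=m^*$. This proves the first claim.

**Step 3. Leaves.** The sums in (A.8) now converge to integrals. Constraint (2.2) gives the reverse inequality, so $U^*_p=-(\partial_pk)_\theta(x^*)$. Hence $U^*$ is $C^1$, with
$$
U^*_t=e^z,\qquad U^*_r=e^z(1-z).
$$
Along any $C^1$ curve $t(r)$,
$$
\frac{dU^*}{dr}=e^z(1+\dot t-z)\le e^{\dot t},
$$
with equality when $\dot t=z$.

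By Peano's theorem, a solution of $\dot t=z(t,r)$ passes through each point and extends to the boundary. Between two of its points, the increment of $U^*$ equals $\int e^{\dot t}dr$. Computed along the straight segment, the same increment is at most the length of the $r$-interval times the exponential of the mean slope. By the equality case of Jensen's inequality, $\dot t$ is constant. Hence $z$, $\log x^*=t-zr$ and $v^*=U^*-re^z$ are constant along the solution. This proves the second claim. Two leaves that meet in $\Theta$ have the same slope and so coincide.

**Step 4. Global incentive constraints.** Consider a segment from $\theta_0$ with direction $(\alpha,\beta)$ in the $(t,r)$ plane. If it lies in a leaf, the third claim is trivial. Otherwise $\alpha-\beta z$ never vanishes on it. Suppose that it is positive.

Then $x^*$ is nondecreasing along the segment. Indeed, for small $\epsilon>0$, the leaf through $\theta+\epsilon(\alpha,\beta)$ meets the group of $\theta$ at a higher wage than that of $\theta$.

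Let $x_0=x^*_{\theta_0}$ and $z^0(\theta)=(t-\log x_0)/r$. On the segment we have $z\ge z^0$. The quantity
$$
r(\alpha-\beta z^0)=\alpha r-\beta(t-\log x_0)
$$
is constant along the segment, and $z^0=z$ at $\theta_0$. Hence $\alpha-\beta z^0>0$ throughout. The gradient of $u_\theta(v^*_{\theta_0},x_0)$ is $(e^{z^0},e^{z^0}(1-z^0))$. The derivative of $U^*-u_\theta(v^*_{\theta_0},x_0)$ along the segment is therefore
$$
\int_{z^0}^{z}e^\zeta(\alpha-\beta\zeta)\,d\zeta\ge0 .
$$
If $\alpha-\beta z$ is negative, the same argument gives $z\le z^0$ and a negative integrand, so the integral is again nonnegative. $\square$

### A.7 Proof of Theorem 3.3

Let $\sigma=-U^*_p-(\partial_pk)_\theta(x^*)$. This function is bounded and nonnegative, and $\kappa=\int(\sigma/k_\theta'(x^*))f$.

**Step 1. Lower bound.** Take caps $e^{L_n}\to\infty$ and mechanisms within $o(1/L_n)$ of optimal. By Theorem 3.1 and Lemma 2.1, $U_n\to U^*$ in measure. The functions $U_n+1/p$ are monotone in each variable and the limit is continuous, so the convergence is locally uniform. Convexity in $\psi$ and continuity of $x^*$ then give $x_n\to x^*$ locally uniformly.

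Apply (A.7) with $h=L_n^{-2}$, so that $\Gamma/h=L_n(1+o(1))$ locally uniformly. Multiply by $\phi/h$, where $0\le\phi\in C^1_c(\Theta)$. Integrate, and move the difference quotient of $U_n$ onto $\phi$. In the limit,
$$
\iint\phi\,\sigma\le\liminf_n L_n\iint\phi\,k_\theta'(x^*)\,R_n .
$$
Letting $\phi$ increase to $f/k'_\theta(x^*)$ gives $\liminf L_n\int R_nf\ge\kappa$. By Lemma 2.1,
$$
\liminf L\,(V_\infty-V(a_{\max}))\ge\gamma\kappa .
$$

**Step 2. Differentiability of the schedules.** Since $U^*$ is Lipschitz, $g_0$ is a running supremum of uniformly Lipschitz functions of $p$. It is therefore Lipschitz in $p$.

Since $U_t^*$ is Lipschitz, the difference quotients of $U^*$ in $p$ are uniformly Lipschitz in $t$. For almost every $p$ they converge at all rational $t$, and hence uniformly in $t$. Fix such a $p$.

Let $v=v^*(t,p)$. For $q$ near $p$, regularity gives $t_q$ with $v^*(t_q,q)=v$, and $t_q\to t$ locally uniformly. By the definition of $g_0$,
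$$
i(v;t,q)-i(v;t,p)\le g_0(v,q)-g_0(v,p)\le i(v;t_q,q)-i(v;t_q,p).
$$
Thus $g_0(v,\cdot)$ is differentiable at $p$, locally uniformly for $v$ in the open range of $v^*(\cdot,p)$. Its derivative $\chi(v)$ is continuous. Differentiating the identity $v-k_\theta(e^{i(v;\theta)})=U^*(\theta)$ in $p$ shows that $x^*\chi(v^*)=\sigma/k'_\theta(x^*)$.

**Step 3. Upper bound.** Repeat the construction in Appendix A.5 with $g$ and $s$ shifted by $1/\lambda$ in $p$:
$$
g(v,p)=\int_0^\infty g_0\Big(v,p+\frac{\tau-1}\lambda\Big)e^{-\tau}d\tau,\qquad s(v,p)=\lambda\Big(g(v,p)-g_0\big(v,p-\tfrac1\lambda\big)\Big).
$$
Lemma 2.3 still applies, and (A.3), (A.4) and (A.6) do not depend on the sign of $\Delta$.

Both $\lambda(g-g_0)$ and $s$ are now uniformly bounded. The kernel has mean zero. Hence, for almost every $p$, Step 2 gives $\lambda(g-g_0)\to0$ and $s\to\chi$, locally uniformly on the range of $v^*(\cdot,p)$.

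Since $U^*$ is differentiable in $t$, the point $v^*$ is the unique maximizer of $v-\psi\Phi$. Therefore $\tilde v\to v^*$ locally uniformly in $t$. By (A.4), $\lambda D$ is bounded and tends to zero locally uniformly in $t$.

By (B), the measure $dt+f\,d\tilde v$ gives mass $O(\epsilon)$ to the $\epsilon$-neighborhoods of $t_\pm$. By dominated convergence, the integral over $p$ of the right side of (A.3) is therefore $o(1/L)$.

Finally, Lemma 2.3 shows that $LR$ is bounded and that $\limsup LR\le x^*\chi(v^*)$ almost everywhere. Hence $\limsup L\,\mathcal E\le\gamma\kappa$, and (A.6) completes the proof.

### A.8 Proof of Remark 3.1

Fix $\gamma$ with $\omega_-<1/\gamma<\omega_+$, and let $(\bar t,\bar p)$ be the center of $\Theta$. Let group $p$ face the lump-sum tax $\beta(p-\bar p)$, with $\beta>0$ small. The resulting allocation is smooth and close to $x=c=\omega$. It is the case $\epsilon=0$ of the differential equation
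$$
\frac xm-c=\epsilon\,(t-t_-)(t_+-t),\qquad m=U_t,\quad x=e^tm^{1/p},\quad c=e^{U+m/p}.
$$
The left side has a negative derivative in $m$, so the equation can be solved smoothly for $U_t$.

Keep the initial values $U(t_-,p)$ and take $\epsilon>0$ small. Solve on a compact $t$-interval so large that each group's range of $v$ contains every value of $v$ taken on $\overline\Theta$. By smooth dependence on $\epsilon$, the following properties of the case $\epsilon=0$ persist:

- Both $x$ and $v$ have positive derivatives in $t$.
- The income required for a given $v$ has a positive derivative in $p$. At $\epsilon=0$ this income is $e^v+\beta(p-\bar p)$.
- $\gamma c<1$ at $t_-$, and $\gamma c>1$ at $t_+$.
- $x-c$ is negative near $p_-$ and positive near $p_+$.

The first two properties and $U_t=m$ make the allocation tagged. Its wedge is $w=\gamma\epsilon(t-t_-)(t_+-t)/p$. Define
$$
f(t,p)=\frac{n(p)}{w(t,p)}\exp\int_{\bar t}^t\frac{1-\gamma c}{w}\,dt' .
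$$
By the third property, $f$ vanishes at $t_\pm$ like a power of order $1/\epsilon$. It is thus Lipschitz and satisfies (B). By the fourth, a smooth positive $n$ can be chosen so that $f$ is a probability density and the budget balances.

Since $(fw)_t=(1-\gamma c)f$, the left side of (2.4) vanishes for every bounded tagged allocation. By concavity and the truncation in Appendix A.1, our allocation maximizes $\mathcal L$. It is therefore the tagging optimum. It is regular by the first property, and $\kappa>0$ by the second.

### A.9 Proof of Proposition 3.1

**Upper bound.** The marginal cost curves of two distinct types meet at no more than one positive income. So for all but finitely many $T$, the budget line $c=x+T$ leads distinct types to distinct choices. This gives a deterministic allocation in which every incentive constraint between distinct types is strict.

Assign that allocation with probability $\epsilon$. Otherwise give type $\theta'$ consumption $c^*_{\theta'}$ and the lottery (A.1), with exponent $p'$, $x=x^*_{\theta'}$, $A=\omega'a_{\max}$ and $\delta=K_1a_{\max}^{-\alpha}$.

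Relative to the sure income $x^*_{\theta'}$, this lottery leaves her own utility unchanged. It lowers any imitator's expected disutility by at most $C\delta$. For an imitator with $p\ge p'+\alpha$, it raises expected disutility by at least $K_1/C-C\delta$. A large $K_1$ thus repairs every violated constraint, and $\epsilon=K_2\delta$ with $K_2$ large preserves the others. Rescaling consumption balances the budget, at a total welfare cost of $O(\delta)$.

**Lower bound.** Take mechanisms within $o(a_{\max}^{-\alpha})$ of optimal. By the upper bound and Lemma 2.1, their certainty equivalents converge to $(v^*,x^*)$. For a pair $(\theta,\theta')$ attaining $\alpha$, the incentive constraint and Lemma 2.2 give $\Gamma R_{\theta'}\ge1/C$, where $\Gamma\le Ca_{\max}^\alpha$. Lemma 2.1 then gives the claim.

### A.10 Proof of Theorem 4.1

Proposition A.1 applies, and $(v^*,x^*)$ is the deterministic optimum, unique up to null sets. If $x^*$ is constant, the first claim is trivial. The second also holds, because then $c^*=x^*$ and so $V_D\le V_0$. Assume therefore that the range $X$ of $x^*$ is a nondegenerate interval.

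**Step 1. The tax schedule.** Incentive compatibility gives $v^*=S(x^*)$, with $S$ Lipschitz and strictly increasing. Call an interior point $x_0$ of $X$ *smooth* if $S$ is differentiable there.

Every type choosing a smooth $x_0$ has $z=z_0:=\log(x_0S'(x_0))$. These types thus form a single leaf, on the line $t=\log x_0+z_0r$. By continuity and monotonicity in $t$, we have $x^*<x_0$ to the left of this line and $x^*>x_0$ to its right.

The sign of $S'(x_0)-k'_\theta(x_0)$ is that of $t-\log x_0-z_0r$. Hence each type's objective $S-k_\theta$ is strictly increasing below $x^*_\theta$ and strictly decreasing above it. We write $u_0(\theta)=u_\theta(S(x_0),x_0)$.

**Step 2. The wedge is positive on every smooth leaf.** Raise $S$ by $\epsilon$ at all incomes up to $x_0$. By Step 1, the utility gain is $d=\epsilon$ to the left of the leaf and $d=(\epsilon-U^*+u_0)_+$ to its right. As $\epsilon\to0$,
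$$
\frac1\epsilon\int(1-\gamma c^*)\,d\,f\ \to\int_{\{x^*\le x_0\}}(1-\gamma c^*)f>0 .
$$
The limit is positive because $c^*$ is strictly increasing in income and has mean $1/\gamma$.

For each $p$, the measure $-\epsilon^{-1}d_t\,dt$ is nonnegative and has mass at most one. By Step 1 and the third part of Proposition A.1, the continuous extension of $U^*-u_0$ to $\overline\Theta$ is positive off the line. So, except for at most two values of $p$, this measure either vanishes for small $\epsilon$ or concentrates at a point of the leaf.

The wedge has a constant sign on the leaf. If it were nonpositive, dominated convergence would give $\liminf\epsilon^{-1}\int w^*d_tf\ge0$, contradicting (2.4). Hence
$$
e^{z_0}<x_0e^{-S(x_0)} .
$$

It follows that the tax $T(x)=x-e^{S(x)}$ has a positive derivative almost everywhere. Its mean is zero, so it is negative at $\underline x=\inf X$. There is then $\delta>0$ such that $z_0\le-\delta$ for all smooth $x_0$ near $\underline x$.

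**Step 3. Pooling.** Take such an $x_0$, and let $r_+=-1/p_+$. Suppose that its leaf reaches $t=t_-$ at some $r_1<r_+$. Remove the incomes below $x_0$ from the menus of the groups with $r>r_1-\epsilon$. The new allocation is tagged. The affected types form a triangle of diameter $O(\epsilon)$ at $(t_-,r_1)$, and by Step 1 they move to $x_0$.

On this triangle, $z\to z_0$ uniformly as $\epsilon\to0$. Indeed, $x^*<x_0$ gives $z\le z_0+O(\epsilon)$. A leaf with $z\le z_0-\epsilon'$, followed toward smaller $r$, would meet the leaf of $x_0$ within distance $O(\epsilon/\epsilon')$. For small $\epsilon$ this happens inside $\Theta$, which is impossible. By Step 2, therefore, $w^*\ge1/C$ on the triangle.

There the utility change $d=u_0-U^*$ vanishes on the leaf and satisfies
$$
d_t=\big(x_0^p-(x^*)^p\big)e^{-pt}>0 .
$$
This derivative is decreasing in $t$, so $|d|\le C\epsilon\,d_t$. The integrand in (2.4) is then positive on the triangle for small $\epsilon$, a contradiction.

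The line of $x_0$ therefore satisfies $t\ge t_-+\delta(r_+-r)$ for all $r\le r_+$. Letting $x_0\downarrow\underline x$ shows that every type with $t<t_-+\delta(r_+-r)$ earns $\underline x$. This proves the first claim.

**Step 4. The pooled contract.** Let $\underline c=e^{S(\underline x)}<1/\gamma$ and $a=\underline x/\omega_-$. We derive two restrictions on this contract.

Suppose that $a^{p_+-1}<\gamma\omega_-$. Then $k'_\theta<\gamma$ near $\underline x$ for all types with $p$ close to $p_+$. Raise the minimum income of these groups slightly. Each affected type then has higher values of both $v-\gamma e^v$ and $\gamma x-k_\theta(x)$. These types have positive mass by Step 3, which contradicts the maximality of $\mathcal L$. Hence
$$
a\ge(\gamma\omega_-)^{\eta_{\min}}\ge\rho^{-\eta_{\min}} .
$$

Suppose next that $a^{p_-}>\underline x/\underline c$. The types near the corner $(t_-,p_-)$ are pooled, so they have $w^*<0$. Offer the groups $p<p_-+\epsilon$ a contract with zero income and with utility slightly above the infimum of $U^*$ over these groups. It attracts a positive mass of types, all near the corner. For them $d>0$ and $d_t<0$, contradicting (2.4). Hence
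$$
\underline c\le\omega_-a^{-1/\eta_{\max}} .
$$

Together these bounds give $-T(\underline x)\le\omega_-b$, where $b=\rho^{\eta_{\min}/\eta_{\max}}-\rho^{-\eta_{\min}}$. Since $T$ is increasing, every type has $c^*\le x^*+\omega b$. Therefore
$$
U^*(\theta)\le t+\max_{a'\ge0}\Big\{\log(a'+b)-\frac{a'^p}p\Big\}\le t+b-\frac1p ,
$$
where we used $\log(a'+b)\le a'+b-1$. Integrating proves the second claim.

### A.11 Proof of Corollary 4.1

By Theorem 3.1, it suffices to show that $V_D<V_\infty$. Under the first condition, this follows from the first part of Theorem 4.1.

For the second, let $\bar\omega=\int\omega f$. Consider the linear schedule $c=(1-\tau)x+b$, with $\tau$ small and $0\le b\le\tau\bar\omega$. Effort $a$ solves
$$
a^{p-1}=\frac1{a+b/((1-\tau)\omega)},
$$
so $1-C\tau\le a\le1$. Here $C$ depends only on $\eta_{\max}$ and the wage distribution. The transfer $b=\tau(1-C\tau)\bar\omega$ is thus feasible. Every worker can still choose $a=1$, so
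$$
V_D-V_0\ge\int\log\Big(1-\tau+\frac b\omega\Big)f=\tau\Big(\bar\omega\int\frac f\omega-1\Big)-O(\tau^2).
$$
By Jensen's inequality, a small fixed $\tau$ makes this a positive number that depends only on $\eta_{\max}$ and the wage distribution. The bound in the second part of Theorem 4.1 tends to zero with $\eta_{\min}$. It therefore fails for all sufficiently small $\eta_{\min}$, and then $V_D<V_\infty$.
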